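# Distributed Information-Triggered Langevin Algorithm with Nearly Instance-Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a polylogarithmic factor and an additive constant, how many bits a network needs to run the centralized unadjusted Langevin algorithm on distributed data to inverse-polynomial accuracy in total variation. We assume a connected graph, common randomness and unrestricted local computation. The global gradient is $L$-Lipschitz, the local gradients grow at most linearly, and the step sizes are at most $1/L$. We propose a distributed information-triggered unadjusted Langevin algorithm (DITULA). Given any public guess $Q$ for the law $P$ of the trajectory, all agents obtain one trajectory with law close to $P$, using $\tilde O(1+\mathrm{KL}(P\|Q))$ bits on each edge of a spanning tree. The dimension, the number of iterations and the heterogeneity of the agents affect the overhead only through logarithms. For independent data sets, the optimal cost per agent is, to this precision, the mutual information between the data and the trajectory. For arbitrary data, a suitable $Q$ matches, on every instance, any given scheme in which a sender holding all the data merely reports the trajectory. Under a log-Sobolev inequality, we also show that Hellinger entropy determines the cost of $N$ independent samples from any family of smooth posteriors, up to logarithms and a mixing-time factor independent of $N$.

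*Key words:* Bayesian learning, Langevin dynamics, multi-agent networks, event-triggered communication, communication complexity

## 1 Introduction

Langevin algorithms sample from a Bayesian posterior by adding Gaussian noise to gradient descent. When the data are spread over a network, the gradient is a sum of terms known to different agents, and every iteration appears to require an exchange of vectors.

Bhar, Bai, George and Busart [4] showed that some of these exchanges can be skipped. In their distributed event-triggered unadjusted Langevin algorithm (DETULA), an agent broadcasts only when its sample has moved sufficiently far. They prove convergence under a log-Sobolev inequality (LSI) and give conditions for saving about half of the broadcasts. This raises the question of how much communication is actually necessary.

There is a natural benchmark. Suppose that one agent held all the data and only had to report the trajectory to a neighbor. The cost would be essentially the information that the trajectory carries about the data. In general, computing an output can be exponentially more expensive than reporting it. For example, the unique common element of two subsets of $\{1,\dots,m\}$ takes $O(\log m)$ bits to report and $\Omega(m)$ bits to find [21]. We show that for the Langevin algorithm the gap is only polylogarithmic, however the data are divided.

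*Related literature:* Decentralized Langevin algorithms are analyzed in [9,19], and versions with compressed gradients in [13,22]. The quantizer of [11] has exactly Gaussian error and can therefore reproduce the centralized chain. All of these methods transmit at every iteration. The federated sampler of [5] transmits at random events whose rate is a sum of local rates, so it gains nothing when local gradients cancel. Recent samplers need a number of gradient evaluations that is subpolynomial in the dimension [8,18]. Run directly on a network, they still exchange full vectors for every sample.

With a single sender, transmitting a sample at the cost of a relative entropy is known as channel simulation [10]. Universal versions appear in [14,17]. The closest work to ours is the compression of protocols to their external information by Barak, Braverman, Chen and Rao [2], extended to several parties in [15]. We take from [2] the idea of cutting a public proposal into blocks of small divergence and accepting each block by rejection sampling. In those works, the law of each message is known to its sender. Applied to agents that broadcast their own noisy gradients, they charge for what the individual messages reveal. This can exceed what the trajectory reveals by an arbitrary factor. In our problem no agent knows the transition law, the divergence of a block, or its likelihood ratio.

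We also use linear sketches [1], sampling by exponential variables [12], acceptance with randomized weights [3,6], the proximal sampler [7,16], and the entropy method of [23].

*Contribution:* Theorem 1 simulates any Gaussian chain with bounded additive drift at the cost of its relative entropy from a public law. Two devices make this possible. The first is a randomized binary search whose result is exactly a stopping time, although the search looks into the future. The second is an unbiased estimate of the likelihood ratio from two scalar sums. Theorem 2 gives matching lower bounds at inverse-polynomial accuracy. Theorem 3 transfers both results to the Langevin algorithm with unbounded Lipschitz gradients. Theorem 4 treats independent posterior samples under the LSI, with a lower bound that holds for all sampling algorithms.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $D(\cdot\|\cdot)$ for the KL divergence and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural. The Hellinger metric is defined by $d_H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$ and satisfies $2d_H^2\le D$. The letter $C$ denotes an absolute constant that may change from line to line.

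## 2 Problem formulation

There are $n\ge2$ agents. Agent $i$ holds a data set $X_i$, and $X=(X_1,\dots,X_n)$ ranges over a known family. The global posterior on $\mathbb R^d$ is

$$p^*(w)\propto e^{-E(w)},\qquad E=\sum_{i=1}^nE_i,\qquad E_i(w)=-\log p(X_i|w)-\tfrac1n\log p(w). \tag{1}$$

**Assumption 1** *The agents communicate in synchronous rounds over a known connected undirected graph. They have unlimited common randomness $\omega$, independent of the data. Local computation with real numbers is free.*

Messages are finite, self-delimiting binary strings. As usual, $\omega$ and the earlier traffic on an edge determine whether, when and in which direction that edge is used next. Event-triggered schemes also convey information through timing. Our lower bounds apply to them, up to an additive constant, if each message is charged for a label giving its edge and round.

Given target laws $P_X$, a protocol is *$\varepsilon$-accurate* if, for every $X$, the law of each agent's output is within $\varepsilon$ of $P_X$ in total variation (TV). In our protocols all agents produce the same output. The lower bounds do not require this. Bit counts are expectations, and all maps are measurable.

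## 3 Centralized unadjusted Langevin algorithm

The centralized unadjusted Langevin algorithm (CULA) starts at $w_0=0$ and iterates

$$w_k=w_{k-1}-\alpha_k\nabla E(w_{k-1})+\sqrt{2\alpha_k}\,v_k,\qquad k=1,\dots,K, \tag{2}$$

with independent $v_k\sim\mathcal N(0,I_d)$. We identify the trajectory with its normalized increments $\xi_k=(w_k-w_{k-1})/\sqrt{2\alpha_k}$. These satisfy

$$\xi_k\mid\xi_{<k}\ \sim\ \mathcal N(u_k,I_d),\qquad u_k=\sum_{i=1}^nu_{i,k}(X_i,\xi_{<k}), \tag{3}$$

where $u_{i,k}=-\sqrt{\alpha_k/2}\,\nabla E_i(w_{k-1})$.

We call any process of the form (3) an *additive Gaussian chain* and denote its law by $P_X$. It is *$U$-bounded* if $\|u_{i,k}\|\le U$ always, for a public $U\ge1$. No convexity, smoothness or Markov property is required. We first treat bounded chains. Only $\log U$ will enter the cost, which allows Section 5.3 to remove the bound by truncation.

## 4 The proposed DITULA

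Fix a $U$-bounded chain, a public probability measure $Q$ on $(\mathbb R^d)^K$, and $\varepsilon\in(0,1/2)$.

**Condition 1** *The parameters are*

$$r=\lceil C_0\log(nKU/\varepsilon)\rceil,\qquad\lambda=\frac1{16r},\qquad m=\Big\lceil\frac{8n^2U^2}{\lambda}\Big\rceil,\qquad J=Km,$$

*where $C_0$ is a sufficiently large absolute constant. In particular, $n,J\le2^{r/4}$.*

**Refinement.** Write each $\xi_k$ as $m^{-1/2}$ times a sum of $m$ conditionally independent $\mathcal N(u_k/\sqrt m,I_d)$ variables. This gives an additive Gaussian chain $\eta_1,\dots,\eta_J$ with local drifts $\bar u_{i,t}=u_{i,k}/\sqrt m$. Its total drift satisfies $\|\bar u_t\|^2\le\lambda/8$. The conditional law of $\eta$ given $\xi$ does not depend on the drifts. We use it to extend $Q$ to a law of $\eta$, which preserves $D(P_X\|Q)$.

**Prediction.** Let $Q_t$ be the conditional law of $\eta_t$ given $\eta_{<t}$ under $Q$. Fix a dense sequence in the ball $\{\|b\|^2\le\lambda/8\}$. Let $b_t$ be its first point at which $d_H(\mathcal N(b,I_d),Q_t)$ is within $J^{-1/2}$ of the infimum over the ball. Define

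$$z_t=\eta_t-b_t,\qquad a_{i,t}=\bar u_{i,t}-\frac{b_t}n,\qquad a_t=\sum_ia_{i,t},\qquad q_t=\|a_t\|^2+\frac{\lambda}{2J}. \tag{4}$$

The map $\eta\mapsto z$ is a public causal bijection. Under $P_X$, the variable $z_t$ is conditionally $\mathcal N(a_t,I_d)$, and agent $i$ can compute $a_{i,t}$ from $z_{<t}$. Moreover, $\|a_{i,t}\|^2\le\lambda/(2n^2)$ and $q_t\le\lambda$.

**Probes and coins.** The *mass* of an interval $\mathcal T$ of indices is $A(\mathcal T)=\sum_{t\in\mathcal T}q_t$. No agent knows it. A *probe* of this mass is

$$Z=\sum_{i=1}^n\sum_{t\in\mathcal T}a_{i,t}^\top g_t+\sqrt{\frac{|\mathcal T|\lambda}{2J}}\;g_0, \tag{5}$$

where $g_0$ and the entries of the $g_t$ are fresh common standard complex Gaussians. A probe requires one sum over the network, and $|Z|^2$ is exponential with mean $A(\mathcal T)$. Enlarging the coefficient of $g_0$ gives a probe of $\lambda+A(\mathcal T)$.

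For two such masses $x$ and $y$, the procedure $\mathrm{Coin}(x,y)$ draws independent probes and returns heads if the first has the larger modulus. Heads has probability $x/(x+y)$.

**Triggering.** Suppose that $z_1,\dots,z_s$ have been accepted and a continuation has been proposed. Put $A_t=A((s,t])$. The procedure *Search* is as follows.

1. If $\mathrm{Coin}(\lambda,A_J)$ is heads, return $J$. Otherwise set $(l,l']=(s,J]$.
2. While $l'-l>1$, put $c=\lfloor(l+l')/2\rfloor$, $x=\lambda+A_l$, $y=A((l,c])$ and $y'=A((c,l'])$. If $\mathrm{Coin}(x,y)$ and $\mathrm{Coin}(y',y)$ are both heads, set $l=c$. Otherwise set $l'=c$.
3. Return $l'$.

---

**Algorithm 1** Distributed Information-Triggered ULA (DITULA)

*Input:* $Q$, a spanning tree, and the parameters of Condition 1.

*Initialization:* $s=0$.

While $s<J$, perform the following *trial* with fresh common randomness.

1. Draw independent standard Gaussian vectors $z_t$ and $z'_t$ for $s<t\le J$.
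2. Each agent computes $a_{i,t}$, $s<t\le J$, along the proposed path $z$.
3. Run $r$ independent copies of Search. Let $\tau$ be the smallest result.
4. Compute $M=\sum_{s<t\le\tau}a_t^\top z_t$ and $M'=\sum_{s<t\le\tau}a_t^\top z'_t$.
5. With probability $e^{M-1}\cos M'$, clipped to $[0,1]$, accept $z_{s+1},\dots,z_\tau$ and set $s=\tau$.

*Output:* the trajectory $\xi$ determined by $z_1,\dots,z_J$.

---

To compute a real sum, each agent clips its contribution to $[-2^r,2^r]$ and rounds it to a multiple of $2^{-4r}$. The contributions are added along the tree, and the total is sent back to all agents. This costs $O(r)$ bits per tree edge. Public terms are added exactly. An accepted block may span many iterations, and no gradient vector is ever transmitted.

## 5 Main results

We first bound the cost of the DITULA and show that it is nearly optimal. We then apply these results to the CULA and to independent sampling.

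### 5.1 Accuracy and communication

**Theorem 1** *Consider a $U$-bounded additive Gaussian chain under Assumption 1 and Condition 1. For every $Q$, Algorithm 1 is $\varepsilon$-accurate and gives all agents the same trajectory. For every $X$, each tree edge carries at most*

$$C\big(1+D(P_X\|Q)\big)\log^5(nKU/\varepsilon) \tag{6}$$

*bits. The other edges are unused.*

The proof is given in Section 8.1. The accuracy concerns the joint law of the entire trajectory. Thus every event has the same probability as for the centralized chain, up to $\varepsilon$, and there is no consensus error. A poor choice of $Q$ increases the communication but does not affect this guarantee.

### 5.2 Optimality

**Theorem 2** *Consider a $U$-bounded additive Gaussian chain under Assumption 1. Put $S=Kn^2U^2$ and let $\varepsilon\le1/(5S)$.*

*(i) Let $X_1,\dots,X_n$ be independent, with arbitrary laws on standard Borel spaces, and let $\mathcal I=I(X;\xi)$. In every $\varepsilon$-accurate protocol, every cut of the graph carries at least $\mathcal I/2-3$ bits, on average over $X$.*

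*(ii) Suppose that a receiver with no data computes an $\varepsilon$-accurate output from common randomness and a binary string of expected length $B(X)$. Then there is a single law $Q$ such that $D(P_X\|Q)\le2B(X)+5$ for every $X$.*

The proof is given in Section 8.2. If $Q$ is the marginal law of $\xi$, then $D(P_X\|Q)$ has mean $\mathcal I$, so (6) matches part (i).

In part (ii), the string may come from a sender that knows all the data. It may also be the traffic at a data-free agent in any competing protocol. In either case the DITULA, with the resulting $Q$, uses $\tilde O(1+B(X))$ bits per edge simultaneously for all $X$.

### 5.3 The Langevin algorithm with unbounded gradients

**Assumption 2** *There are public constants $L,\Delta\ge1$ and $G\ge L+\Delta$ such that, for all admissible data, $\nabla E$ is $L$-Lipschitz, $E(0)-\inf E\le\Delta$, and $\|\nabla E_i(w)\|\le G(1+\|w\|)$ for all $i$ and $w$.*

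Lipschitz local gradients, as assumed in [4], have this linear growth. We need no similarity between agents.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $P_X$ be the law of the CULA (2) with $0<\alpha_k\le1/L$. Put $\Gamma=ndKG$.*

*(i) For every $Q$ and $\varepsilon\in(0,1/2)$, there is an $\varepsilon$-accurate protocol that uses at most $C(1+D(P_X\|Q))\log^5(\Gamma/\varepsilon)$ bits on each edge of a spanning tree, for every $X$.*

*(ii) If $\varepsilon\le\Gamma^{-C}$, both conclusions of Theorem 2 hold, with the constants 3 and 5 replaced by 4 and 6.*

*In particular, for independent data sets and $0<\varepsilon\le\Gamma^{-C}$, the least expected total number $\mathsf B$ of bits in an $\varepsilon$-accurate protocol satisfies*

$$\frac n4(\mathcal I-8)\ \le\ \mathsf B\ \le\ Cn(1+\mathcal I)\log^5(\Gamma/\varepsilon),\qquad\mathcal I=I(X;w_1,\dots,w_K). \tag{7}$$

The proof is given in Section 8.3. The same mutual information is used to bound the generalization error of noisy gradient methods [20]. Equation (7) identifies it as their communication cost in the Langevin case.

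### 5.4 Independent samples from $p^*$

We now allow any sampling method and take the target law to be $(p^*)^{\otimes N}$.

**Assumption 3** *Every admissible $p^*$ satisfies an LSI with a public constant $\rho\in(0,L]$. That is, $D(\mu\|p^*)\le\frac1{2\rho}\mathbb E_\mu\|\nabla\log(\mu/p^*)\|^2$ for all smooth densities $\mu$.*

Put $\kappa=L/\rho$ and $T_*=\kappa(d+\Delta)$. The error of a surrogate energy $F:\mathbb R^d\to\mathbb R$ is measured by

$$\mathcal D(p^*,F)=\inf_{c\in\mathbb R}\mathbb E_{p^*}\min\{1,(E-F-c)^2\}.$$

For a nonempty family $\mathcal P$ of posteriors, let $\mathcal H(\delta)$ be the logarithm of the least number of closed $d_H$-balls of radius $\delta$, centered in $\mathcal P$, that cover $\mathcal P$. Define

$$\mathcal C_N=\inf_{\delta>0}\{\mathcal H(\delta)+N\delta^2\}. \tag{8}$$

**Theorem 4** *Let Assumptions 1–3 hold, let $\varepsilon\in(0,1/4]$, and put $\Theta=\log^{10}(ndNG\kappa/\varepsilon)$.*

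*(i) Fix a countable set of surrogates $F$, with weights satisfying $\sum_Fe^{-c_F}\le1$. There is an $\varepsilon$-accurate protocol for $(p^*)^{\otimes N}$ whose cost on each edge of a spanning tree is at most*

$$C\Theta\,\inf_F\big\{c_F+T_*\big(1+N\mathcal D(p^*,F)\big)\big\}. \tag{9}$$

*(ii) Let $\mathcal P$ be any family of posteriors satisfying these assumptions. Let the admissible inputs be all splits $E=\sum_iE_i$ of their energies that satisfy Assumption 2. The least worst-case total number $\mathsf B_N$ of bits in an $\varepsilon$-accurate protocol satisfies*

$$\frac{\mathcal C_N-8}{16}\ \le\ \frac{\mathsf B_N}{n-1}\ \le\ C\Theta\,(T_*+\mathcal C_{T_*N})\ \le\ C\Theta\,T_*(1+\mathcal C_N). \tag{10}$$

The proof is given in Section 8.4. Only the complexity of the *global* posteriors appears in (10). The local energies may come from a much larger class. The two sides differ by the factor $T_*$ as well as by logarithms, so (10) determines the growth in $N$ but not the optimal dependence on $d$ and $\kappa$.

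## 6 Examples

### 6.1 No prediction

Let $Q$ be the law of (2) with zero drift, and put $T=\sum_k\alpha_k$. Taking expectations in (18) below gives $D(P_X\|Q)\le(\Delta+LdT)/2$. The cost per edge is therefore $\tilde O(\Delta+LdT)$. Refining the step size at fixed $T$ changes only the logarithmic factor.

For the schedule $\alpha_k=a/k^{\delta_2}$ of [4], with $a\le1/L$ and $1/2<\delta_2<1$, the first $K$ iterations cost $\tilde O(K^{1-\delta_2})$ bits per edge when the other parameters are fixed.

### 6.2 Surrogate gradients

Take countably many vector fields $f$ with $\sum_fe^{-c_f}\le1$, and let $Q$ be the corresponding mixture of Langevin chains. Then

$$D(P_X\|Q)\le\inf_f\Big\{c_f+\frac14\sum_k\alpha_k\,\mathbb E\|\nabla E(w_{k-1})-f(w_{k-1})\|^2\Big\}. \tag{11}$$

A good surrogate with a short description, such as a Gaussian approximation or a coreset, therefore reduces the cost merely by existing. No agent has to know it in advance.

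### 6.3 Logistic regression

Fix $\beta>0$ and consider the tempered posterior with

$$E(w)=\frac{\|w\|^2}2+\frac\beta{m_0}\sum_{j=1}^{m_0}\log(1+e^{-x_j^\top w}),\qquad\|x_j\|\le1,$$

where the public number $m_0$ of observations is arbitrary. Here $\rho=1$, and $L,\Delta,G$ depend only on $\beta$. Since $\mathbb E_{p^*}\nabla E=0$, the mean of $p^*$ has norm at most $\beta$. Hence $\mathbb E_{p^*}(x^\top w)^2\le(1+\beta^2)\|x\|^2$.

Replace the average in $E$ by an average over $k$ observations drawn at random, and round these to a $k^{-1/2}$-net of the unit ball. The loss is 1-Lipschitz, so some outcome $F$ has $\mathcal D(p^*,F)\le4\beta^2(1+\beta^2)/k$. There are at most $(3\sqrt k)^{dk}$ possible surrogates. Taking $k=\lceil\sqrt N\rceil$ in (9) shows that $N$ independent samples cost $\tilde O_\beta(d\sqrt N)$ bits per edge, uniformly in $m_0$.

## 7 Conclusion

With common randomness, a connected network can reproduce the centralized Langevin algorithm for nearly the cost of reporting its trajectory. For independent data sets and inverse-polynomial accuracy, that cost is the mutual information between the data and the trajectory.

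The method needs the data in advance, because agents evaluate their gradients along proposed future paths. We have not optimized the logarithmic factors or the latency. If $Q$ is a Langevin chain with an explicit drift, then $b_t$ can be taken to be the projection of its refined drift onto a ball, and a trial needs at most $K$ local gradients per agent. For general $Q$ we make no claim of computational efficiency.

## 8 Appendix

This section proves the results of Section 5.

### 8.1 Proof of Theorem 1

**Step 1: total mass.** The choice of $b_t$ and the triangle inequality give

$$d_H\big(\mathcal N(\bar u_t,I_d),\mathcal N(b_t,I_d)\big)\le2d_H\big(\mathcal N(\bar u_t,I_d),Q_t\big)+J^{-1/2}.$$

The square of the left side is $1-e^{-\|a_t\|^2/8}\ge\|a_t\|^2/16$. Hence $\|a_t\|^2\le64D(\mathcal N(\bar u_t,I_d)\|Q_t)+32/J$. The chain rule yields

$$\mathbb E_{P_X}\sum_{t=1}^Jq_t\le64D(P_X\|Q)+33. \tag{12}$$

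In Steps 2–4 we assume that all sums are computed exactly.

**Step 2: law of the triggering time.** Fix the accepted prefix and the proposal $z$. Let $\theta\in\{s+1,\dots,J,\infty\}$ be a random variable with $\mathbb P(\theta>t)=\lambda/(\lambda+A_t)$ for $s\le t\le J$. The first coin in Search is heads with probability $\mathbb P(\theta=\infty)$. In the notation of the loop,

$$\mathbb P(\theta>c\mid l<\theta\le l')=\frac{(x+y)^{-1}-(x+y+y')^{-1}}{x^{-1}-(x+y+y')^{-1}}=\frac{x}{x+y}\cdot\frac{y'}{y+y'}.$$

This is the probability that both coins are heads. Thus Search returns a variable distributed as $\min(\theta,J)$, and

$$\mathbb P(\tau>t\mid z)=(1+A_t/\lambda)^{-r},\qquad s\le t<J. \tag{13}$$

The right side depends only on $z_{<t}$. The pair $(z,\tau)$ can therefore be generated in the forward direction. Draw the increments in order and, if the block has not yet ended, end it after step $t<J$ with probability

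$$1-\Big(\frac{\lambda+A_{t-1}}{\lambda+A_t}\Big)^r\le\frac{rq_t}{\lambda}. \tag{14}$$

**Step 3: ideal blocks.** Let $\nu$ be the law of the proposed block $(\tau,z_{s+1},\dots,z_\tau)$. Let $\mu$ be its law when the continuation is drawn from $P_X$, conditionally on the prefix, and the same stopping rule is used. The stopping probabilities cancel in the ratio of densities, so

$$\frac{d\mu}{d\nu}=e^{M-\Lambda/2},\qquad\Lambda=\sum_{s<t\le\tau}\|a_t\|^2. \tag{15}$$

Ending a block does not affect the evolution of $z$. Concatenating blocks drawn from their respective laws $\mu$ therefore produces exactly $P_X$. By (12) and (14), the expected number of these ideal blocks is at most

$$1+\frac r\lambda\,\mathbb E_{P_X}\sum_tq_t\le Cr^2\big(1+D(P_X\|Q)\big). \tag{16}$$

**Step 4: acceptance.** Let $\mathcal G=\{\Lambda\le2\lambda,\ M\le1\}$. If $\Lambda>2\lambda$, then $A_{\tau-1}>\lambda$, so $\tau$ exceeds the first index $t$ with $A_t>\lambda$. By (13), this has probability at most $2^{-r}$ given any $z$.

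Under $\nu$, optional stopping gives $\mathbb E e^{\gamma M-\gamma^2\Lambda/2}=1$ for every $\gamma$. Under $\mu$, the same identity holds with $M-\Lambda$ in place of $M$. On $\{M>1,\Lambda\le2\lambda\}$, both $M$ and $M-\Lambda$ exceed $1/2$. Taking $\gamma=1/(4\lambda)$ bounds the probability of this event by $e^{-1/(16\lambda)}=e^{-r}$ under either law. Therefore

$$\nu(\mathcal G^c),\ \mu(\mathcal G^c)\le2\cdot2^{-r}.$$

Given the block, $M'$ is $\mathcal N(0,\Lambda)$. Consequently,

$$\mathbb E\big[e^{M-1}\cos M'\mid\text{block}\big]=e^{M-1-\Lambda/2}=e^{-1}\frac{d\mu}{d\nu}.$$

On $\mathcal G$, clipping changes the acceptance probability only if $|M'|>\pi/2$, and then by at most one. This has conditional probability at most $2e^{-4r}$. Let $\mu_{\rm acc}$ be the sub-probability measure describing a block that is proposed and accepted. Treating $\mathcal G$ and $\mathcal G^c$ separately gives

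$$\|\mu_{\rm acc}-e^{-1}\mu\|_1\le C2^{-r}. \tag{17}$$

**Step 5: finite precision.** Run an exact trial and a rounded trial with the same randomness. The exact trial uses $O(r\log J)=O(r^2)$ real sums. Every local contribution has second moment at most $J/n^2$. For $M$, this follows from the forward construction in Step 2. For a given sum, some contribution is therefore clipped with probability at most $J2^{-2r}$. Otherwise the error in that sum is at most $n2^{-4r}\le2^{-3r}$.

The modulus of a probe of mass $x$ has density at most $x^{-1/2}\le\sqrt{2J/\lambda}\le2^r$. Rounding thus changes a given coin with probability at most $C2^{-2r}$. The acceptance probability is $C$-Lipschitz in $(M,M')$ on $\{M\le2\}$, and $\nu(M>1)\le2\cdot2^{-r}$.

A union bound along the exact trial shows that the two trials have different outcomes with probability at most $C2^{-r}$. Hence (17) also holds for the rounded trial, uniformly over prefixes.

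**Step 6: conclusion.** By (17), each trial succeeds with probability at least $1/3$, and the accepted block has law within $C2^{-r}$ of $\mu$. There are at most $J$ blocks. The actual and ideal sequences of blocks are therefore within $CJ2^{-r}\le\varepsilon$ in TV. Their expected numbers of blocks differ by at most $CJ^22^{-r}\le1$.

By (16), the expected number of trials is at most $Cr^2(1+D(P_X\|Q))$. Each trial costs $O(r^3)$ bits per tree edge, which proves (6). All decisions are functions of $\omega$ and the broadcast totals, so the agents agree. ■

### 8.2 Proof of Theorem 2

The Gaussian densities satisfy $\int\mathcal N(u,I_d)^2/\mathcal N(u',I_d)=e^{\|u-u'\|^2}$. Applying this at each step gives

$$\mathbb E_{P_X}\frac{dP_X}{dP_{X'}}\le e^{4S},\qquad\mathbb E_{P_X}\frac{dP_X}{dQ_0}\le e^S,$$

where $Q_0$ is the standard Gaussian law on $(\mathbb R^d)^K$.

*(i)* Let $(\mathcal A,\mathcal B)$ be a cut. Independence gives $I(X_{\mathcal A};\xi)\le I(X_{\mathcal A};\xi|X_{\mathcal B})$, and hence

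$$\mathcal I\le I(X_{\mathcal A};\xi|X_{\mathcal B})+I(X_{\mathcal B};\xi|X_{\mathcal A}).$$

We may assume that the first term is at least $\mathcal I/2$.

Let $P_{X_{\mathcal B}}$ be the average of $P_X$ over $X_{\mathcal A}$. Let $f(X,\cdot)=dP_X/dP_{X_{\mathcal B}}$ be the ratio of their densities, and put $\varphi=\log((1+f)/2)$. Jensen's inequality for $x\mapsto1/x$ gives $\mathbb Ef(X,\xi)\le e^{4S}$. For fixed $X_{\mathcal B}$ and $y$, the average of $e^{\varphi(X,y)}$ over $X_{\mathcal A}$ equals one.

Let $Y$ be the output of an agent in $\mathcal B$. The Donsker–Varadhan inequality and Lemma 1 give

$$I(X_{\mathcal A};Y|X_{\mathcal B})\ge\mathbb E\varphi(X,Y)\ge\mathcal I/2-2-\varepsilon(4S+1)\ge\mathcal I/2-3.$$

Absorb any private randomness into $\omega$, and let $\Pi$ be the traffic across the cut. Then $Y$ is a function of $(X_{\mathcal B},\omega,\Pi)$, so the left side is at most the entropy $H(\Pi|\omega)$. Given $\omega$, the record of each edge is prefix-free. This entropy is therefore at most the expected number of bits across the cut.

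*(ii)* Give the receiver an independent random string, equal to $c$ with probability $2^{-2|c|-1}$. Assign an arbitrary output to invalid strings, and let $Q_1$ be the resulting output law. This construction follows the implied distribution of [17].

If $\tilde P_X$ is the actual output law, data processing gives $D(\tilde P_X\|Q_1)\le(2B(X)+1)\log2$. Set $Q=(Q_0+Q_1)/2$ and $f=dP_X/dQ$. Then $D(\tilde P_X\|Q)\le2B(X)+2$ and $\mathbb E_{P_X}f\le2e^S\le e^{4S}$.

For $\varphi=\log((1+f)/2)$ we have $\mathbb E_Qe^\varphi=1$. The Donsker–Varadhan inequality and Lemma 1 now give

$$2B(X)+2\ge\mathbb E_{\tilde P_X}\varphi\ge D(P_X\|Q)-3.\qquad■$$

### 8.3 Proof of Theorem 3

Put $\Phi=\sum_k\alpha_k\|\nabla E(w_{k-1})\|^2$. Summing the smoothness inequality along (2), and using $L\alpha_k\le1$, gives

$$\frac\Phi2\le\Delta+\mathcal M+L\sum_k\alpha_k\|v_k\|^2,\qquad\mathcal M=\sum_k\sqrt{2\alpha_k}\,(1-L\alpha_k)\nabla E(w_{k-1})^\top v_k. \tag{18}$$

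Here $\mathbb E\mathcal M=0$ and $\mathbb Ee^{\mathcal M/4-\Phi/16}\le1$. Let $x\ge1$. With probability at least $1-2e^{-x}$, we have both $\mathcal M\le\Phi/4+4x$ and the chi-square bound $\sum_k\|v_k\|^2\le2Kd+3x$. On this event, $\Phi\le4\Delta+8Kd+28x$. Since

$$\max_k\|w_k\|\le\sqrt{K\Phi}+\Big(2K\sum_k\|v_k\|^2\Big)^{1/2},$$

the path leaves the ball of radius $R=\Gamma^{C_1}\sqrt x$ with probability at most $2e^{-x}$, for an absolute constant $C_1$. The same tail bound gives $\mathbb E\Phi^2\le\Gamma^C$.

Let $\mathcal S$ be the Markov kernel that keeps a path through its first exit from this ball and replaces the later increments $\xi_k$ by independent standard Gaussians. Then $P_X\mathcal S$ is an additive Gaussian chain bounded by $U=G(1+R)$, and it is within $2e^{-x}$ of $P_X$ in TV.

*(i)* Take $x=\log(4/\varepsilon)$ and apply Theorem 1 to $P_X\mathcal S$, with reference $Q\mathcal S$ and accuracy $\varepsilon/2$. Data processing gives $D(P_X\mathcal S\|Q\mathcal S)\le D(P_X\|Q)$, which proves the bound.

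*(ii)* Take $x=C_2\log\Gamma$ with $C_2$ large. Since $S=Kn^2U^2\le\Gamma^Cx$, we can ensure that $2e^{-x}\le1/(10S)$. By Cauchy–Schwarz, we can also ensure that $\mathbb E[\Phi\mathbf 1_{\rm exit}]\le1$.

If $\varepsilon\le\Gamma^{-C}$ with $C$ large, an $\varepsilon$-accurate output for $P_X$ is $1/(5S)$-accurate for $P_X\mathcal S$. Theorem 2 thus applies to the truncated chain. For any $Q$, the chain rule, data processing and $\mathcal S\mathcal S=\mathcal S$ give

$$D(P_X\|Q\mathcal S)\le D(P_X\mathcal S\|Q\mathcal S)+\tfrac14\mathbb E[\Phi\mathbf 1_{\rm exit}]\le D(P_X\mathcal S\|Q)+1. \tag{19}$$

This transfers Theorem 2(ii). Next, average (19) with $Q=\mathbb E[P_X\mathcal S]$. The mean of the left side is at least $\mathcal I$, so the truncated chain has mutual information at least $\mathcal I-1$. This transfers Theorem 2(i).

Finally, summing over the $n$ single-agent cuts counts each message twice and gives the lower bound in (7). The upper bound is part (i) with $Q=\mathbb EP_X$. ■

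### 8.4 Proof of Theorem 4

In this subsection, with $C_0$ sufficiently large, set

$$r=\lceil C_0\log(ndNG\kappa/\varepsilon)\rceil,\qquad W=2\Delta+\tfrac d2\log(2e\kappa),\qquad d_1=d+W+r,$$

$$h=\frac1{50Ld_1r},\qquad t_0=\Big\lceil\frac{2r}{\rho h}\Big\rceil\le CT_*r^3,\qquad R=\sqrt{2d_1}+2Nt_0.$$

**Step 1: a sampler that is an additive Gaussian chain.** Draw $x_0\sim\mathcal N(0,I_d/(2L))$. For $k=0,\dots,Nt_0-1$, draw $y_k\sim\mathcal N(x_k,hI_d)$ and then $50r$ independent candidates $x'\sim\mathcal N(y_k,hI_d)$.

For each candidate, let $\ell_i$ be $E_i(y_k)-E_i(x')$ clipped to magnitude $G(1+R)$, and put $\ell=\sum_i\ell_i$. Draw

$$\zeta\sim\mathcal N\big(\ell,1/(2r)\big) \tag{20}$$

and accept the candidate with probability $\min\{1,e^{\zeta-2}\}$. Let $x_{k+1}$ be the first accepted candidate, or $y_k$ if there is none. Output $x_{t_0},x_{2t_0},\dots,x_{Nt_0}$.

The variable $\sqrt{2r}\,\zeta$ is the first coordinate of a Gaussian step with additive drift. All other draws can be made from steps with zero drift. The sampler is therefore a function of a $U$-bounded additive Gaussian chain, with $K=O(Nt_0r)$ and $U=\sqrt{2r}\,G(1+R)$. For large $C_0$, we have $n,K,U\le e^{r/100}$.

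**Step 2: accuracy.** Call a move $w\to w'=w+\sqrt h\,v$ *regular* if $\|w'-w\|\le L^{-1/2}$ and $|E(w')-E(w)|\le1$. Smoothness gives

$$|E(w')-E(w)|\le\sqrt h\,|\nabla E(w)^\top v|+\tfrac12Lh\|v\|^2. \tag{21}$$

Suppose that $\|\nabla E(w)\|^2\le9Ld_1$. With probability at least $1-3e^{-r}$, we have $|\nabla E(w)^\top v|\le\sqrt{18Ld_1r}$ and $\|v\|^2\le3d_1$, and then the move is regular. Inequality (21) also gives $\mathbb Ee^{2(E(w)-E(w'))}\le C$.

Now fix $y$ with $\|\nabla E(y)\|^2\le9Ld_1$ and $\|y\|\le R-1$. For a regular candidate, no $\ell_i$ is clipped. If neither the $\ell_i$ nor the acceptance probability were clipped, the measure of an accepted candidate would be

$$e^{1/(4r)-2}\,e^{E(y)-E(x')}\,\mathcal N(y,hI_d)(dx').$$

This is proportional to the second transition in Lemma 2. Clipping matters only if the move is irregular or $\zeta-\ell>1$, which has probability at most $4e^{-r}$. By Cauchy–Schwarz, it changes this measure by at most $Ce^{-r/2}$ in $L^1$. Each candidate is accepted with probability at least $\frac12e^{-3}(1-3e^{-r})\ge1/50$. Thus the transition from $y$ is within $Ce^{-r/2}$ of the exact proximal transition.

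Consider the exact proximal chain with the same initial law. By Lemma 3 and invariance, each $x_k$ has density at most $e^Wp^*$. Hence $\|\nabla E(x_k)\|^2\le4Ld_1$ except with probability $e^{-r}$. After a regular move from such a point, $\|\nabla E(y_k)\|^2\le9Ld_1$. Also, $\|x_0\|\le\sqrt{2d_1}$ except with probability $e^{-r}$, and regular moves have length at most one.

Coupling step by step now shows the following, except with probability $e^{-r/3}$. Our chain agrees with the exact one, all moves and candidate moves are regular, and no $\ell_i$ is clipped.

By Lemma 2, the exact chain satisfies $D(\mathrm{Law}(x_k)\|p^*)\le We^{-2r}$ for $k\ge t_0$. For a stationary exact chain, the bound $\mathrm{Cov}(p^*)\preceq I_d/\rho$ gives

$$I(x_0;x_1)\le I(x_0;y_0)\le\tfrac d2\log\big(1+1/(\rho h)\big)\le dt_0.$$

Applying Lemma 2 conditionally on $x_0$ yields $I(x_0;x_{t_0})\le3dt_0e^{-2r}$. By the Markov property, $N$ stationary states spaced $t_0$ steps apart have KL divergence at most $3Ndt_0e^{-2r}$ from $(p^*)^{\otimes N}$. Pinsker's inequality now shows that our output is $\varepsilon/2$-accurate. It also shows that each of our $x_k$, $k\ge t_0$, has law within $2e^{-r/3}$ of $p^*$.

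**Step 3: information.** Let $Q_F$ be the law of the same chain with $\ell$ in (20) replaced by $\hat\ell$, which is $F(y_k)-F(x')$ clipped to $[-1,1]$. Then

$$D(P_X\|Q_F)=r\sum_{\rm candidates}\mathbb E_{P_X}(\ell-\hat\ell)^2.$$

The exceptional event of Step 2 contributes at most $CKn^2U^2e^{-r/3}\le1$. Outside it, for any constant $c$,

$$(\ell-\hat\ell)^2\le4\psi(y_k)+4\psi(x'),\qquad\psi=\min\{1,(E-F-c)^2\}.$$

The first $t_0$ iterations therefore contribute at most $Cr^2t_0$.

Suppose that $x_k\sim p^*$. The law of $y_k$, restricted to the event of a regular move, has density at most $e\,p^*$, because $p^*(x_k)\le e\,p^*(y_k)$ on that event. After a second regular move, $x'$ has density at most $e^2p^*$. Each later candidate thus contributes at most $Cr(\mathcal D(p^*,F)+e^{-r/3})$. Summing gives

$$D(P_X\|Q_F)\le Cr^2t_0\big(1+N\mathcal D(p^*,F)\big)\le Cr^5T_*\big(1+N\mathcal D(p^*,F)\big).$$

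Choose a probability measure $Q\ge\sum_Fe^{-c_F}Q_F$, so that $D(P_X\|Q)\le c_F+D(P_X\|Q_F)$. Theorem 1, with accuracy $\varepsilon/2$, proves (i).

**Step 4: the entropy bounds.** The inequality $\min\{1,\log^2x\}\le C(\sqrt x-1)^2$ gives $\mathcal D(p^*,-\log p')\le Cd_H^2(p^*,p')$. Apply (i) to a $\delta$-cover of $\mathcal P$ with $c_F=\mathcal H(\delta)$, and optimize over $\delta$. This proves the first upper bound in (10). The second follows from $\mathcal C_{T_*N}\le T_*\mathcal C_N$.

For the lower bound, assume that $\mathcal C_N>8$ and put $\delta^2=\mathcal C_N/(2N)$. Then $\mathcal H(\delta)\ge\mathcal C_N/2$. Hence $\mathcal P$ contains $m_1=\lceil e^{\mathcal C_N/4}\rceil$ posteriors at pairwise distances greater than $\delta$.

Choose one of them uniformly. Give its energy to agent 1 and give zero energy to the others. From $N$ exact samples, maximum likelihood misidentifies the choice with probability at most

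$$(m_1-1)(1-\delta^2)^N\le e^{-\mathcal C_N/4}\le1/4.$$

From an agent's $\varepsilon$-accurate output, the error is therefore at most $1/2$. By Fano's inequality, that output has mutual information at least $\mathcal C_N/8-1$ with the choice. As in Section 8.2, the edges at each agent $j\ne1$ carry at least this many bits. Summing over $j$ counts each message at most twice, which proves the lower bound in (10). ■

## 9 Appendix

This section collects the auxiliary lemmas.

**Lemma 1** *Let $f\ge0$ satisfy $\mathbb E_Pf\le e^b$ with $b\ge0$, and put $\varphi=\log((1+f)/2)$. If $\tilde P$ is within $\varepsilon$ of $P$ in TV, then*

$$\mathbb E_{\tilde P}\varphi\ge\mathbb E_P\log f-2-\varepsilon(b+1).$$

*Proof.* The function $\min(\varphi,b)$ takes values in $[-\log2,b]$. Hence $\mathbb E_{\tilde P}\varphi\ge\mathbb E_P\min(\varphi,b)-\varepsilon(b+1)$. Moreover, $\mathbb E_P(\varphi-b)_+\le\mathbb E_Pe^{\varphi-b}\le1$, and $\varphi\ge\log f-\log2$. ■

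**Lemma 2** ([7, Theorem 3]) *Let $p^*$ satisfy the LSI with constant $\rho$, and let $h>0$. The proximal sampler draws $y\sim\mathcal N(x,hI_d)$ and then draws its next state from the density proportional to $p^*(x')e^{-\|x'-y\|^2/(2h)}$. It leaves $p^*$ invariant, and its laws $\mu_k$ satisfy $D(\mu_k\|p^*)\le(1+\rho h)^{-2k}D(\mu_0\|p^*)$.*

For $\rho h\le1$, the contraction factor is at most $e^{-\rho hk}$.

**Lemma 3** *Under Assumptions 2 and 3, $\mathrm{Cov}(p^*)\preceq I_d/\rho$ and $\mathbb E_{p^*}e^{\|\nabla E\|^2/(4L)}\le2^{d/2}$. The density of $\mathcal N(0,I_d/(2L))$ is at most $e^{2\Delta}(2e\kappa)^{d/2}p^*$.*

*Proof.* The LSI implies the Poincaré inequality, which gives the covariance bound.

Integrating $e^{-E(w)+v^\top\nabla E(w)}\le e^{-E(w-v)+L\|v\|^2/2}$ gives $\mathbb E_{p^*}e^{v^\top\nabla E}\le e^{L\|v\|^2/2}$. Averaging over $v\sim\mathcal N(0,I_d/(2L))$ proves the second claim.

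The Gaussian maximizes entropy at a given covariance, so $\sup p^*\ge(\rho/(2\pi e))^{d/2}$. Also, $\|\nabla E(0)\|^2\le2L\Delta$, and hence $E(w)-\inf E\le2\Delta+L\|w\|^2$. Thus $p^*(w)\ge(\rho/(2\pi e))^{d/2}e^{-2\Delta-L\|w\|^2}$, which proves the last claim. ■
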